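# Exact non-asymptotic exponential bounds for MLE deviation under log-concave noise, via metric entropy and majorizing measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We bound the tail of the maximum likelihood estimator (MLE) of a shift, assuming only that the noise has a log-concave density. The bounds have absolute constants and are stated through one natural function, determined by the overlap of the density with its translates. In every linear model they show that the MLE is minimax optimal in the natural norm, up to a constant factor, at all confidence levels. For an arbitrary convex parameter set they require only ordinary metric entropy, with no brackets. Neither convexity nor the admissible entropy exponent can be relaxed.*

## 1. Introduction. Notation. Statement of the problem

Let $\xi$ be a random vector in $\mathbb R^N$ with a known log-concave density $f$, taken upper semicontinuous. Let $\Theta\subset\mathbb R^N$ be closed. One observes

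$$X=\theta_0+\xi,\qquad \theta_0\in\Theta. \tag{1.1}$$

This covers samples from a multivariate location family, and linear or nonparametric regression with fixed design. The errors may be dependent. The density may be asymmetric, may vanish and may jump.

An MLE is any measurable maximizer $\hat\theta$ of $f(X-\theta)$ over $\Theta$. Put $\hat u=\hat\theta-\theta_0$. Our upper bounds use only the inequality $f(\xi-\hat u)\ge f(\xi)$. For a seminorm $r$, the *risk function*, the deviation probability is

$$W(v)=\mathbf P(r(\hat u)\ge v).$$

Define the *natural function* of the model by

$$\phi(u)=-\log\int\min\{f(x),f(x-u)\}\,dx\in[0,\infty]. \tag{1.2}$$

Thus $e^{-\phi(u)}$ is the least sum of error probabilities in testing $\theta_0$ against $\theta_0+u$.

**Our aim is to estimate the deviation of the MLE in terms of $\phi$ alone, with absolute constants and with no further condition on $f$.**

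If $\Theta$ lies in an affine subspace of dimension $d$, we prove

$$\mathbf P\big(\phi(\hat u/3)\ge 8d+t\big)\le e^{-t},\qquad t\ge0. \tag{1.3}$$

When $\Theta$ is the whole subspace, there is a matching lower bound for every $f$ and every estimator. The main result, Theorem 4.3, extends (1.3) to all convex sets, with the dimension replaced by the solution of a metric entropy inequality.

The problem of finding exact exponential bounds for $W$ in natural terms and under minimal conditions is taken from Ostrovsky and Rogover [17]; see also [7]. Their method needs positive densities and exponential moments of the log-likelihood increments. Non-regular models are treated in [9], with constants depending on the density. For independent observations, the general theorems on the MLE [4, 19, 22] use entropy with bracketing or entropy in empirical distances. Ordinary Hellinger entropy suffices for estimators built from tests [2, 3, 12], but in general the MLE can fail where these succeed [13].

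For samples from a log-concave location family, the closest results are the following. Wang and Gao [21, Claim 4] give the Hellinger form of (1.3) for $d=1$, where it suffices to compare the likelihood at three points; see also [6]. Koltchinskii and Wahl [10, Theorem 3.1] treat any $d$, assuming that $\log f$ has a bounded Lipschitz Hessian. For Gaussian noise and convex $\Theta$, Chatterjee's theorem [5] is more precise than Theorem 4.3. The new feature here is that one bound holds for every log-concave noise.

Section 2 contains the key inequality, and Section 3 constructs the measures to which it is applied. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 deals with samples, and Section 7 gives examples.

The letters $C,c,C_1$ denote positive constants, absolute unless stated otherwise.

## 2. Natural norms. The key inequality

On $\mathbb R^N\times\mathbb R$ put

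$$\nu(dx\,dz)=e^{-z}\,dx\,dz,\qquad B=\{(x,z):\ e^{-z}\le f(x)\}.$$

The set $B$ is closed and convex, and $\nu(B)=1$. Under the restriction of $\nu$ to $B$, the coordinate $x$ has density $f$. We therefore take this restriction as $\mathbf P$, and $\xi=x$.

Apply the Prékopa–Leindler inequality [18] to indicator functions multiplied by $e^{-z}$. For Borel sets $A,G,A'$ and $0<\varepsilon<1$ it gives

$$(1-\varepsilon)A+\varepsilon G\subset A'\quad\Longrightarrow\quad \nu(A')\ge\nu(A)^{1-\varepsilon}\nu(G)^\varepsilon. \tag{2.1}$$

For any $\omega=(x,z)\in\mathbb R^{N+1}$ define the convex set

$$S=S(\omega)=\{u:\ (x-u,z)\in B\}.$$

If $\omega\in B$, then $S$ contains $0$ and $\hat u$. Convexity of $B$ and integration in $z$ give

$$S\big((1-\varepsilon)\omega+\varepsilon\omega'\big)\supset(1-\varepsilon)S(\omega)+\varepsilon S(\omega'), \tag{2.2}$$

$$\nu(u\in S)=1,\qquad \mathbf P(u\in S)=e^{-\phi(u)}. \tag{2.3}$$

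By (2.1)–(2.3), $\phi$ is convex. It is even and $\phi(0)=0$. The function $e^{-\phi(u)}=1-\frac12\int|f(x)-f(x-u)|\,dx$ is continuous and vanishes at infinity. Hence, for $t>0$,

$$K_t=\{u:\ \phi(u)\le t\}$$

is the unit ball of a norm, the *natural norm* $\|\cdot\|_t$. Convexity and continuity imply

$$\|u\|_t\ge1\iff\phi(u)\ge t,\qquad\quad \|u\|_t\le\|u\|_k\le\frac tk\|u\|_t\quad(0<k\le t). \tag{2.4}$$

For a compact set $U\subset\mathbb R^N$ put

$$Q(U)=\mathbf P(S\cap U\ne\emptyset),\qquad Z(U)=\nu(S\cap U\neq\emptyset)=\int\max_{u\in U}f(x-u)\,dx.$$

The quantity $Z(U)$ is known as the Shtarkov integral. Suppose that $\Theta-\theta_0$ lies in a closed convex set $F$. Since the segment $[0,\hat u]$ lies in $S\cap F$, for $\rho>0$ we have

$$\mathbf P\big(\phi(\hat u/\rho)\ge t\big)=\mathbf P(\|\hat u\|_t\ge\rho)\le Q\big(\{u\in F:\ \|u\|_t=\rho\}\big). \tag{2.5}$$

A single distant point of $S$ cannot be detected by integrating over the parameter. The idea is to average an outcome having such a point with an outcome for which $S$ is large. By (2.2), the averaged outcome has a large set of distant points. By (2.1), averaging loses little probability.

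**Lemma 2.1 (key inequality).** *Let $U$ be compact, $m$ a finite Borel measure on $\mathbb R^N$, $G\subset B$ a Borel set, $a>0$ and $0<\varepsilon<1$. Suppose that*

$$m\big((1-\varepsilon)u+\varepsilon S(\omega)\big)\ge a\qquad\text{for all }u\in U,\ \omega\in G.$$

*Then*

$$Q(U)^{1-\varepsilon}\,\mathbf P(G)^\varepsilon\le\frac1a\int e^{-\phi}\,dm,\qquad Z(U)^{1-\varepsilon}\,\mathbf P(G)^\varepsilon\le\frac{m(\mathbb R^N)}a. \tag{2.6}$$

**Proof.** Let $A=\{S\cap U\ne\emptyset\}=B+U\times\{0\}$, a closed set, and let $Y(\omega)=m(S(\omega))$. By (2.2) and convexity of $B$,

$$(1-\varepsilon)(A\cap B)+\varepsilon G\subset\{Y\ge a\}\cap B,\qquad (1-\varepsilon)A+\varepsilon G\subset\{Y\ge a\}.$$

By Fubini's theorem and (2.3), $\int_BY\,d\nu=\int e^{-\phi}dm$ and $\int Y\,d\nu=m(\mathbb R^N)$. Now apply (2.1) and Markov's inequality to each inclusion. ∎

## 3. Auxiliary facts

The first lemma supplies the set $G$.

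**Lemma 3.1.** *Let $m$ be a probability measure on $\mathbb R^N$, $k>0$, and $b=\frac12\int_{K_k}e^{-\phi}dm$. Then $\mathbf P\big(m(S\cap K_k)\ge b\big)\ge b$.*

**Proof.** The variable $Y=m(S\cap K_k)$ lies in $[0,1]$. By (2.3), $2b=\mathbf EY\le b+\mathbf P(Y\ge b)$. ∎

We say that a probability measure $m$ *majorizes* $U$ with parameters $(\lambda,q)$, where $\lambda\ge0$ and $q\ge1$, if

$$m(A+u)\ge e^{-\lambda}m(A)^q\qquad\text{for all Borel }A\text{ and all }u\in U. \tag{3.1}$$

The name is used by analogy with the measures of Fernique and Talagrand, which give enough mass to a ball around every point. Here the random set $S$ replaces the ball.

For a compact set $T$, let $H(T,\|\cdot\|,\varepsilon)$ be the logarithm of the least number of closed $\varepsilon$-balls, centered in $T$, that cover $T$. Put

$$J(T,\|\cdot\|)=\int_0^1\sqrt{\frac{1+H(T,\|\cdot\|,\varepsilon)}{\varepsilon}}\;d\varepsilon\ \ge 2. \tag{3.2}$$

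This is Dudley's integral for the distance $\|u-w\|^{1/2}$, up to constants.

We shall use Anderson's inequality [1]: if $m$ has an even log-concave density and $K$ is symmetric and convex, then $m(K+x)\le m(K)$ for all $x$.

**Lemma 3.2.** *Let $K$ be the unit ball of a norm $\|\cdot\|$, let $T\subset K$ be compact, convex and symmetric, and let $J=J(T,\|\cdot\|)$. For every $\lambda>0$ there is a probability measure $m$ which majorizes $sT$ with parameters $(s\lambda,1)$ for every $s>0$, and satisfies*

$$m\big(\|u\|\le 300J^2/\lambda\big)\ge\tfrac12 .$$

The density of $m$ will have the form $\exp(-\text{norm})$, as in the $K$-norm mechanism of Hardt and Talwar [8], who also use a recursion over scales. Passing from coverings to small balls by Anderson's inequality follows Kuelbs and Li [11].

**Proof.** If $T=\{0\}$, take a point mass. Otherwise we work in the linear span of $T$, of dimension $n$, and replace $K$ by its section. Let $\varepsilon_j=2^{-j}$ and $T_j=\operatorname{conv}(T\cup\varepsilon_jK)$. Let $g$ and $g_j$ be the norms with unit balls $T$ and $T_j$. Then

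$$g_j\le g,\qquad g_j\le\|\cdot\|/\varepsilon_j,\qquad T_0=K.$$

Write $H(\varepsilon)=H(T,\|\cdot\|,\varepsilon)$.

**1. Covering.** The set $T_j$ is covered by $M_j=4^je^{H(\varepsilon_j)}$ translates of $(1+\varepsilon_j)\varepsilon_jK$.

Indeed, a point of $T_j$ has the form $\alpha x+(1-\alpha)\varepsilon_jy$ with $x\in T$, $y\in K$ and $\alpha\in[0,1]$. Choose $x'$ in a minimal $\varepsilon_j$-net of $T$ with $\|x-x'\|\le\varepsilon_j$. Choose $\alpha'\in\{i4^{-j}:1\le i\le4^j\}$ with $|\alpha-\alpha'|\le\varepsilon_j^2$. The distance from our point to $\alpha'x'$ is at most $\alpha\varepsilon_j+(1-\alpha)\varepsilon_j+\varepsilon_j^2$.

**2. Weights.** Let $m_*$ be the probability measure with density proportional to $e^{-\lambda g/2}$. There is $c_*\in(0,1]$, depending on $T,K,\lambda$, such that $m_*(\varepsilon K)\ge c_*\varepsilon^n$ for $\varepsilon\le1$. Fix a large integer $\ell$ and put

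$$\eta_j=\log(4M_j)\quad(0\le j<\ell),\qquad \eta_\ell=\log\frac{2}{c_*\varepsilon_\ell^n},$$

$$\Sigma=\sum_{j=0}^{\ell-1}\sqrt{\varepsilon_j\eta_{j+1}},\qquad \lambda_j=\frac{\lambda\sqrt{\varepsilon_j\eta_{j+1}}}{2\Sigma}.$$

Then $\sum\lambda_j=\lambda/2$ and $\sum\varepsilon_j\eta_{j+1}/\lambda_j=2\Sigma^2/\lambda$.

Monotonicity of $H$ gives

$$\int_{\varepsilon_{j+2}}^{\varepsilon_{j+1}}\sqrt{H(\varepsilon)/\varepsilon}\,d\varepsilon\ge(\sqrt2-1)\sqrt{\varepsilon_jH(\varepsilon_{j+1})}.$$

Also $\sum_{j\ge0}\sqrt{\varepsilon_j(j+2)\log4}\le 8.5$, and $\varepsilon_{\ell-1}\eta_\ell\to0$ as $\ell\to\infty$. Hence $\Sigma\le2.5J+9\le7J$ for large $\ell$.

**3. Passing from fine to coarse scales.** Put $m_\ell=m_*$ and $r_\ell=\varepsilon_\ell$. For $j=\ell-1,\dots,0$ define

$$dm_j=c_j^{-1}e^{-\lambda_jg_j}\,dm_{j+1},\qquad R_j=\frac{\eta_{j+1}}{\lambda_j}+\frac{r_{j+1}}{\varepsilon_j},\qquad r_j=(1+\varepsilon_j)\varepsilon_jR_j,$$

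where $c_j$ is the normalizing constant. All these measures have even log-concave densities. We claim that

$$m_j(r_jK)\ge2e^{-\eta_j}. \tag{3.3}$$

This holds for $j=\ell$. Suppose it holds for $j+1$. Integrating over $r_{j+1}K$ gives

$$c_j\ge2\exp(-\eta_{j+1}-\lambda_jr_{j+1}/\varepsilon_j)=2e^{-\lambda_jR_j}.$$

Therefore $m_j(g_j>R_j)\le e^{-\lambda_jR_j}/c_j\le\frac12$, that is,

$$m_j(R_jT_j)\ge\tfrac12. \tag{3.4}$$

By step 1, $R_jT_j$ is covered by $M_j$ translates of $r_jK$. Anderson's inequality gives $m_j(r_jK)\ge1/(2M_j)$, which is (3.3).

**4. Conclusion.** Take $m=m_0$. By (3.4), $m(R_0K)\ge\frac12$. We have $r_j=(1+\varepsilon_j)(r_{j+1}+\varepsilon_j\eta_{j+1}/\lambda_j)$ and $\prod_{j\ge1}(1+\varepsilon_j)<3$. So, for large $\ell$,

$$R_0=r_0/2\le3(\varepsilon_\ell+2\Sigma^2/\lambda)\le300J^2/\lambda.$$

The density of $m$ is proportional to $e^{-\tilde g}$, where $\tilde g=\lambda g/2+\sum\lambda_jg_j$ is a norm with $\tilde g\le\lambda g$. For $u\in sT$ we have $\tilde g(x+u)\le\tilde g(x)+s\lambda$, which gives (3.1). ∎

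## 4. Main results

### A. Finite-dimensional parameter set

**Theorem 4.1.** *Let $\Theta-\theta_0$ lie in a subspace $F$ of dimension $d\ge1$. For $0<\varepsilon\le\frac12$, $\rho=\frac{1+\varepsilon}{1-\varepsilon}$ and $t\ge d$,*

$$\mathbf P\big(\phi(\hat u/\rho)\ge t\big)\le3\Big(\frac{9t}{\varepsilon d}\Big)^de^{-t}. \tag{4.1}$$

*Moreover, (1.3) holds.*

**Proof.** Let $|\cdot|$ denote Lebesgue measure on $F$. Put $V=K_d\cap F$ and $U=\{u\in F:\|u\|_t=\rho\}$. By Lemma 3.1 for the uniform distribution on $V$, the event

$$G=\{|S\cap V|\ge\tfrac12e^{-d}|V|\}$$

has probability at least $\frac12e^{-d}$.

For $u\in U$ and $s\in V$ we have $1\le\|(1-\varepsilon)u+\varepsilon s\|_t\le2$. Let $m$ be Lebesgue measure on $\{w\in F:1\le\|w\|_t\le2\}$. Lemma 2.1 then applies with $a=\frac12(\varepsilon/e)^d|V|$. By (2.4), $\int e^{-\phi}dm\le e^{-t}(2t/d)^d|V|$. Hence

$$Q(U)^{1-\varepsilon}\le(2e^d)^{1+\varepsilon}\Big(\frac{2t}{\varepsilon d}\Big)^de^{-t}\le3\Big(\frac{9t}{\varepsilon d}\Big)^de^{-t}.$$

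Since $Q(U)\le1$, (2.5) gives (4.1).

For $\varepsilon=\frac12$, square the last display and use $x^2\le4e^{x-2}$ with $x=t/d$. This gives $Q(U)\le9\cdot176^de^{-t}\le e^{8d-t}$, which proves (1.3). ∎

### B. Arbitrary convex parameter set

To remove the dimension, we replace Lebesgue measure by a majorizing measure.

**Theorem 4.2.** *Let $m$ majorize a compact set $U$ with parameters $(\lambda,q)$, and suppose that $b=\frac12\int_{K_k}e^{-\phi}dm>0$. Then*

$$Z(U)\le b^{-2q-1}e^{2\lambda}.$$

*If in addition $t\ge k$ and $\|u\|_t\ge3$ on $U$, then*

$$Q(U)\le b^{-2q-1}e^{2\lambda-2t}.$$

**Proof.** Let $G=\{\omega\in B:\ m(S\cap K_k)\ge b\}$. By Lemma 3.1, $\mathbf P(G)\ge b$. Let $m'$ be the image of $m$ under $w\mapsto w/2$. On $G$, for every $u\in U$,

$$m'\big(\tfrac12u+\tfrac12(S\cap K_k)\big)=m\big(u+(S\cap K_k)\big)\ge e^{-\lambda}b^q=:a.$$

Lemma 2.1 with $\varepsilon=\frac12$ gives the first assertion.

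Under the additional assumption, $\|(u+s)/2\|_t\ge1$ for $u\in U$ and $s\in K_k$. So the last display remains true for the restriction of $m'$ to $\{\phi\ge t\}$. The integral of $e^{-\phi}$ against this restriction is at most $e^{-t}$. Lemma 2.1 gives the second assertion. ∎

Put $\Theta_k=(\Theta-\theta_0)\cap K_k$.

**Theorem 4.3.** *Let $f$ be any log-concave density and $\Theta$ any closed convex set. Suppose that $k>0$ satisfies*

$$\int_0^1\sqrt{\frac{1+H(\Theta_k,\|\cdot\|_k,\varepsilon)}{\varepsilon}}\;d\varepsilon\le\frac{\sqrt k}{85}. \tag{4.2}$$

*Then*

$$\mathbf P\big(\phi(\hat u/3)\ge4k+t\big)\le e^{-t},\qquad t\ge0, \tag{4.3}$$

*and $Z(\Theta_k)\le e^{7k/2}$.*

**Proof.** Note that (4.2) forces $k\ge170^2$. The set $T=\frac12(\Theta_k-\Theta_k)$ is symmetric and convex, and lies in $K_k$. Its entropy is at most twice that of $\Theta_k$, so $J(T,\|\cdot\|_k)^2\le2k/85^2$.

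Apply Lemma 3.2 with $\lambda=k/12$. Since $300\cdot2\cdot12<85^2$, the resulting measure satisfies $m(K_k)\ge\frac12$. Thus $b\ge\frac14e^{-k}$ in Theorem 4.2.

As $0\in\Theta_k$, we have $\Theta_k\subset2T$. So $m$ majorizes $\Theta_k$ with parameters $(k/6,1)$, and

$$Z(\Theta_k)\le64e^{3k+k/3}\le e^{7k/2}.$$

Let $t\ge k$ and $U=\{u\in\Theta-\theta_0:\|u\|_t=3\}$. By (2.4) and convexity, $U\subset(3t/k)\Theta_k\subset(6t/k)T$. So $m$ majorizes $U$ with parameters $(t/2,1)$, and

$$Q(U)\le64e^{3k-t}\le e^{4k-t}.$$

Together with (2.5), this proves (4.3). ∎

Condition (4.2) is local at $\theta_0$ and does not involve $N$. In dimension $d$ the entropy is at most $d\log(3/\varepsilon)$, so (4.2) holds with $k=C_1d$.

### C. Ellipsoids

For ellipsoids, such as Sobolev balls or balls of a reproducing kernel space restricted to the design points, a Gaussian majorizing measure is available, and its cost can be identified.

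Let $\Theta$ be the unit ball of a Euclidean norm $|\cdot|$ on a subspace $F$. Let $\gamma$ be the standard Gaussian vector of $(F,|\cdot|)$, and put

$$k_*=\inf\big\{k\ge1:\ \mathbf P\big(\phi(\gamma/\sqrt k)\le k\big)\ge e^{-k}\big\}.$$

Small ball conditions of this kind govern posterior contraction for Gaussian priors [20]. For Gaussian Shtarkov integrals, intrinsic volumes and small ball probabilities, see [15, 16].

**Theorem 4.4.** *For every log-concave $f$ and every $\theta_0\in\Theta$,*

$$\mathbf P\big(\phi(\hat u/3)\ge12k_*+t\big)\le e^{-t}\quad(t\ge0),\qquad\quad \frac{k_*}{17}\le1+\log Z(\Theta)\le23k_*.$$

**Proof.** **1.** The condition defining $k_*$ is monotone in $k$, so it holds for every $k>k_*$. Let $m$ be the law of $\gamma/\sqrt k$. Then $b\ge\frac12e^{-2k}$. The Cauchy–Schwarz inequality gives $m(A)^2\le e^{k|u|^2}m(A+u)$ for $u\in F$. So $m$ majorizes $2\Theta$ with parameters $(4k,2)$. By Theorem 4.2 and (2.5),

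$$Z(\Theta)\le32e^{18k}\le e^{22k},\qquad \mathbf P\big(\phi(\hat u/3)\ge t\big)\le e^{22k-2t}\quad(t\ge k).$$

It remains to prove that $k_*\le17k$ for $k=1+\log Z(\Theta)$.

**2.** Condition $\mathbf P$ on the translate of $F\times\{0\}$ containing $\omega$. The conditional law is uniform on a section of $B$, which we identify with a convex body $M\subset F$. Write $|M|$ for its volume. By Fubini's theorem, $\mathbf E\big(|M+\Theta|/|M|\big)\le Z(\Theta)$. So $|M+\Theta|\le e^k|M|$ with probability at least $\frac12$.

Fix such an $M$. The Brunn–Minkowski inequality gives $|M+s\Theta|\le e^{k\max(s,1)}|M|$. Therefore

$$\int_Fe^{-2k\operatorname{dist}(y,M)}dy=\int_0^\infty2ke^{-2ks}|M+s\Theta|\,ds\le2e^k|M|. \tag{4.4}$$

**3.** Let $\psi(y)=y-\operatorname{proj}_My$, the gradient of $\frac12\operatorname{dist}(y,M)^2$. It is Lipschitz, and its derivative is almost everywhere symmetric with eigenvalues in $[0,1]$. The map $y\mapsto y+\psi(y)$ is injective, doubles the distance to $M$, and has Jacobian at least $2^{\operatorname{div}\psi}$.

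Let $\zeta$ be uniform on $M$ and independent of $\gamma$, and let $Y=\zeta+\gamma/\sqrt k$. The density $p$ of $Y$ is at most $1/|M|$. A change of variables in (4.4) gives

$$\mathbf E\big[2^{\operatorname{div}\psi(Y)}e^{-4k|\psi(Y)|}\big]\le2e^k. \tag{4.5}$$

Put $\sigma^2=\mathbf E|\psi(Y)|^2$. Since $\zeta\in M$, we have $|\psi(Y)|^2\le\langle\psi(Y),Y-\zeta\rangle$. Gaussian integration by parts, as in [14], followed by Jensen's inequality in (4.5), gives

$$\sigma^2\le k^{-1}\mathbf E\operatorname{div}\psi(Y)\le6\sigma+3.$$

So $\sigma\le7$ and $\mathbf P(Y\in M+14\Theta)\ge\frac12$. By the Cauchy–Schwarz inequality,

$$\mathbf P\big(\zeta+\sqrt{2/k}\,\gamma\in M\big)=|M|\int p^2\ge\frac{|M|}{4|M+14\Theta|}\ge\tfrac14e^{-14k}.$$

**4.** Averaging over $M$ and using (2.3), we obtain

$$\mathbf E\exp\big(-\phi(\sqrt{2/k}\,\gamma)\big)\ge\tfrac18e^{-14k}\ge2e^{-17k}.$$

Hence $\phi(\sqrt{2/k}\,\gamma)\le17k$ with probability at least $e^{-17k}$. Since $\phi(\gamma/\sqrt{17k})\le\phi(\sqrt{2/k}\,\gamma)$, we conclude that $k_*\le17k$. ∎

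## 5. Exactness of the bounds

In this section $\tilde\theta$ is an arbitrary estimator, and $\mathbf P_\theta$ is the law of $\theta+\xi$. Kullback–Leibler divergences may be infinite here, so we use the bound on $Z$ in place of Fano's lemma.

**Theorem 5.1.** *Under the conditions of Theorem 4.3, suppose that $H(\Theta_k,\|\cdot\|_k,2\delta)\ge4k$. Then for every $\tilde\theta$ there is $\theta\in\theta_0+\Theta_k$ with*

$$\mathbf P_\theta\big(\|\tilde\theta-\theta\|_k\le\delta\big)\le e^{-k/2}.$$

**Proof.** Take a maximal subset $\{\theta_i\}$ of $\theta_0+\Theta_k$ with mutual distances greater than $2\delta$. It has at least $e^{4k}$ points. The events $A_i=\{\|\tilde\theta-\theta_i\|_k\le\delta\}$ are disjoint, so $\sum_i\mathbf P_{\theta_i}(A_i)\le Z(\Theta_k)\le e^{7k/2}$. ∎

**Theorem 5.2.** *Let $\Theta$ be a subspace of dimension $d\ge1$, and let $f$ be any log-concave density.*

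*(a) For a seminorm $r$ put $\Phi(v)=\inf\{\phi(u):u\in\Theta,\ r(u)\ge v\}$. For all $v>0$,*

$$W(v)\le e^{8d-\Phi(v/3)},\qquad \sup_{\theta\in\Theta}\mathbf P_\theta\big(r(\tilde\theta-\theta)\ge v\big)\ge\tfrac12e^{-\Phi(2v)}.$$

*(b) For all $t\ge2$,*

$$\mathbf P\big(\|\hat u\|_{d+t}\ge24\big)\le e^{-t}<\sup_{\theta\in\Theta}\mathbf P_\theta\big(\|\tilde\theta-\theta\|_{d+t}\ge c\big).$$

**Proof.** (a) If $r(\hat u)\ge v$, then $\phi(\hat u/3)\ge\Phi(v/3)$, and (1.3) applies. The lower bound is Le Cam's two-point argument. If $r(u)\ge2v$, the events $\{r(\tilde\theta)<v\}$ and $\{r(\tilde\theta-u)<v\}$ are disjoint. So the error probabilities at $0$ and at $u$ sum to at least $e^{-\phi(u)}$.

(b) The first inequality follows from (1.3), because $\|\cdot\|_{d+t}\le8\|\cdot\|_{8d+t}$.

Let $t>d$. Apply (a) with $r=\|\cdot\|_{d+t}$ and $v=\frac18$. Convexity gives $\Phi(\frac14)\le(d+t)/4<t/2$, and $\frac12e^{-t/2}>e^{-t}$.

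Let $t\le d$. Condition (4.2) holds with $k=C_1d$, and $C_1\ge2$. Comparison of volumes gives $H(\Theta_k,\|\cdot\|_k,\varepsilon)\ge d\log(1/\varepsilon)$. So Theorem 5.1 applies with $2\delta=e^{-4C_1}$. It remains to note that $\|\cdot\|_{d+t}\ge\|\cdot\|_k$ and $1-e^{-k/2}>e^{-t}$. ∎

## 6. The case of a sample

Let $X_i=\theta_0+\xi_i$, $i=1,\dots,n$, where the $\xi_i$ are independent with a log-concave density $f_1$ on $\mathbb R^d$. This is (1.1) with $N=nd$, once $u\in\mathbb R^d$ is identified with $(u,\dots,u)$. Put

$$h^2(u)=1-\int\sqrt{f_1(x)f_1(x-u)}\,dx,\qquad D(u)=-\log\big(1-h^2(u)\big),$$

$$W_n(v)=\mathbf P\big(\sqrt n\,r(\hat u)\ge v\big),\qquad \Delta_n(v)=\inf\{nD(u):\ \sqrt n\,r(u)\ge v\}.$$

**Theorem 6.1.** *For all $n$, $d$, $f_1$ and $t\ge0$,*

$$\mathbf P\big(nh^2(\hat u)\ge72d+9t\big)\le e^{-t}. \tag{6.1}$$

*If $\Theta=\mathbb R^d$ and the MLE is chosen equivariantly, for instance as the lexicographically least maximizer, then*

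$$\tfrac14\exp\big(-2\Delta_n(2v)\big)\le W_n(v)\le\exp\big(8d-\Delta_n(v/3)\big). \tag{6.2}$$

*The same bounds hold for the uniform probability $\sup_nW_n(v)$, with $\inf_n\Delta_n$ in place of $\Delta_n$.*

**Proof.** Any two densities satisfy $\frac12(\int\sqrt{pp'})^2\le\int\min(p,p')\le\int\sqrt{pp'}$. Hence

$$nD\le\phi\le2nD+\log2.$$

The triangle inequality for the Hellinger distance gives $nh^2(u)\le9nh^2(u/3)\le9\phi(u/3)$. So (6.1) follows from (1.3).

For an equivariant estimator the law of $\hat u$ does not depend on $\theta_0$. So (6.2) follows from Theorem 5.2(a). The last assertion follows by taking suprema. ∎

**Remark 6.1.** The same proof gives (6.1) for linear regression with any fixed design of rank $d$ and independent log-concave errors, not necessarily identically distributed. One replaces $nh^2$ by the sum of the squared Hellinger distances.

## 7. Examples

**Example 7.1. Spherical densities.** Let $f_1(x)\propto\exp(-|x|^q)$ with $q\ge2$, and let $r$ be the Euclidean norm. Constants here depend on $d$ and $q$.

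Near zero $D(u)\asymp|u|^2$, since the Fisher information is finite and positive. Clarkson's inequality gives $D(u)\ge|u/2|^q$. Restricting the integral to $|x|\le1$ gives $D(u)\le C(1+|u|^q)$. So (6.2) yields

$$-\log W_n(v)\asymp v^2+n^{1-q/2}v^q,\qquad n\ge1,\ v\ge C.$$

The upper and lower exponents in [17, Example 7.1], where $n=1$, agree only for $q=2$.

**Example 7.2. Uniform distribution on a convex body.** Let $f_1$ be uniform on a convex body $\Omega\subset\mathbb R^d$. Every $\theta\in\Theta$ for which $\theta+\Omega$ contains the sample is an MLE. Introduce the norm

$$\|u\|_\Omega=|u|\,\frac{\operatorname{vol}_{d-1}(\operatorname{proj}_{u^\perp}\Omega)}{\operatorname{vol}_d\Omega}.$$

Integrating along chords parallel to $u$ shows that $e^{-\phi(u)/n}\ge1-\|u\|_\Omega$, with equality to first order at $0$. With convexity of $\phi$, this gives

$$\phi(u)\ge n\|u\|_\Omega,\qquad\quad \frac nk\|u\|_\Omega\le\|u\|_k\le\frac{2n}k\|u\|_\Omega\quad(k\le n).$$

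By (1.3), $\mathbf P\big(\|\hat u\|_\Omega\ge3(8d+t)/n\big)\le e^{-t}$ for every body $\Omega$.

Now let $\Theta$ be convex, with $H(\Theta,\|\cdot\|_\Omega,\varepsilon)\le A\varepsilon^{-p}$ for all $\varepsilon>0$, where $0<p<1$. The constants below depend only on $A$ and $p$, and $n$ exceeds such a constant.

**A. Upper bound.** We have $H(\Theta_k,\|\cdot\|_k,\varepsilon)\le A\big(4n/(k\varepsilon)\big)^p$. So (4.2) holds at every $\theta_0$ with $k=Cn^{p/(1+p)}$, and

$$\mathbf P\big(\|\hat u\|_\Omega\ge12Cn^{-1/(1+p)}+3t/n\big)\le e^{-t}.$$

**B. Lower bound.** Suppose also that $H(\Theta,\|\cdot\|_\Omega,\varepsilon)\ge A^{-1}\varepsilon^{-p}$ for $1/n\le\varepsilon\le1/A$. Cover $\Theta$ by $e^{O(k)}$ unit balls of $\|\cdot\|_k$ centered in $\Theta$. For a small constant $\delta$, the intersection of $\Theta$ with one of them has entropy at least $4k$ at radius $2\delta$. By Theorem 5.1, the rate $n^{-1/(1+p)}$ is minimax, uniformly in $d$ and $\Omega$.

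**Example 7.3. Exponential errors.** Let $f(x)=\exp(-\sum x_i)$ on $[0,\infty)^N$ and $\theta_0=0$. Direct integration gives

$$\phi(u)=\max\Big(\sum u_i^+,\ \sum u_i^-\Big),\qquad \|u\|_k=\phi(u)/k.$$

The MLE maximizes $\sum u_i$ over $u\in\Theta$ subject to $u_i\le\xi_i$ for all $i$.

**A. The exponent in (4.1) is exact.** If $\Theta=\mathbb R^N$ and $d=N$, then $\phi(\hat u)=\sum\xi_i$. Therefore $\mathbf P(\phi(\hat u)\ge t)\ge e^{-t}t^{d-1}/(d-1)!$.

**B. The entropy exponent is sharp.** The integral in (4.2) converges for entropy of order $\varepsilon^{-p}$ with $p<1$. We show that no bound is possible for $p>1$. Let $\tau\ge4$, $N\ge\tau^2$, $\mathbf 1=(1,\dots,1)$ and

$$\Theta=\Big\{s\mathbf 1-w:\ 0\le s\le\tau/N,\ \ w_i\ge0,\ \ \sum w_i\le\tau^2/N\Big\}.$$

For $w_i=(\tau/N-\xi_i)^+$ we have $\mathbf E\sum w_i\le\tau^2/(2N)$. So, with probability at least $\frac12$, the point $(\tau/N)\mathbf 1-w$ belongs to $\Theta$. It satisfies the constraints, and its coordinate sum is then at least $\tau/2$. Hence every MLE has

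$$\mathbf P\big(\phi(\hat u)\ge\tau/2\big)\ge\tfrac12. \tag{7.1}$$

Cover the segment and the simplex separately, using the volume bound for the latter. For $k\ge1$ and $\varepsilon\le1$ this gives

$$H(\Theta_k,\|\cdot\|_k,\varepsilon)\le\log\frac C\varepsilon+N\log^+\frac{12\tau^2}{Nk\varepsilon}. \tag{7.2}$$

The integral in (4.2) is therefore at most $C(1+\tau/\sqrt k)$. So Theorem 4.3 applies with $k=C\tau$, which matches (7.1).

For any $p>1$, the last term of (7.2) is at most $\varepsilon^{-p}$ once $N$ is large. The local entropy is then at most $C\varepsilon^{-p}$, while $\tau$ in (7.1) is arbitrary.

**C. Convexity cannot be dropped.** Let $\Theta$ consist of the vectors obtained from $s\mathbf 1$, $0\le s\le\tau/N$, by setting at most $2\tau$ coordinates to zero. This set is star-shaped about $0$. With probability at least $\frac12$, at most $2\tau$ of the $\xi_i$ are below $\tau/N$. So (7.1) holds again.

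However, $\Theta$ is a union of at most $(N+1)^{2\tau}$ segments, all within $\phi$-distance $2\tau^2/N$ of one of them. For $k\ge1$ the integral in (4.2) is therefore at most $C+o(1)$ as $N\to\infty$. Thus (4.2) holds with an absolute constant $k$, and (4.3) fails for large $\tau$.

**Remark 7.1.** The threshold $p=1$ is sharp over the class of all log-concave densities. A particular noise, such as the Gaussian, can tolerate larger sets. Theorem 4.4 takes this into account for ellipsoids. We do not know whether its bound in terms of $1+\log Z(\Theta)$ extends to all convex sets.

## References

1. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6 (1955).
2. Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207 (2017).
3. L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65 (1983).
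4. L. Birgé, P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97 (1993).
5. S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.* 42 (2014).
6. S. Compton, G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
7. Yu. Golubev, V. Spokoiny. Exponential bounds for minimum contrast estimators. *Electron. J. Stat.* 3 (2009).
8. M. Hardt, K. Talwar. On the geometry of differential privacy. arXiv:0907.3754.
9. I. A. Ibragimov, R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.
10. V. Koltchinskii, M. Wahl. Functional estimation in log-concave location families. arXiv:2108.00263.
11. J. Kuelbs, W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116 (1993).
12. L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1 (1973).
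13. L. Le Cam. Maximum likelihood: an introduction. *Internat. Statist. Rev.* 58 (1990).
14. M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28 (2000).
15. J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv preprint, 2023.
16. J. Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071.
17. E. Ostrovsky, E. Rogover. Non-asymptotic exponential bounds for MLE deviation under minimal conditions via classical and generic chaining methods. arXiv preprint, March 2009.
18. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973).
19. S. van de Geer. *Empirical Processes in M-Estimation.* Cambridge University Press, 2000.
20. A. W. van der Vaart, J. H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* 36 (2008).
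21. Q. Wang, C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
22. W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23 (1995).
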